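# Spanning-Tree Dispersed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularizers that spread representations over the unit sphere of $\mathbb R^d$ by maximizing the length of the minimum spanning tree of each mini-batch. They are justified by a large-sample limit in which the uniform distribution is optimal. What they favor at a finite batch size has remained open. We show that, in high dimension and for *every* batch size $b\ge3$, every local maximizer of the expected tree length is supported on an $e^{-cd}$ fraction of the sphere, where $c>0$ is an absolute constant. The same method shows that local maximizers of the Kozachenko–Leonenko (KoLeo) entropy regularizer lose at least $cd$ nats of entropy. For the spanning tree we also analyze the large-batch limit. Maximizers converge weakly to the uniform distribution, yet for every $d\ge4$ they beat it by a constant factor, and their value is governed by the optimal sphere packing density.

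## 1 Introduction

Self-supervised methods need a mechanism that keeps representations from collapsing. A common choice is to normalize them and reward uniformity on the sphere (Wang & Isola, 2020). Since the distribution of representations is not accessible during training, uniformity is measured by a statistic of the current mini-batch.

Two such statistics come from *entropy estimation*. One is the length of the minimum spanning tree (MST), which Mordacq et al. (2025) maximize in their T-REG regularizer. The other is the mean logarithm of the nearest-neighbor distance (Kozachenko & Leonenko, 1987). It was turned into the KoLeo regularizer by Sablayrolles et al. (2019) and is part of DINOv2 (Oquab et al., 2024). Both have the same justification: for a *fixed* regular density and growing batch size, the normalized statistic converges to an entropy functional, and the uniform distribution maximizes entropy.

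Training takes these steps in the opposite order. The batch size is fixed, and stochastic gradient descent optimizes the *expected* statistic over the distribution. The limit theorems say nothing about the optimizers of this problem. In particular, they leave open whether the optimizers are uniform, or at least become uniform as batches grow.

We make three **contributions**. First, we reduce second-order optimality of both regularizers to a condition on the scale at which two points become connected within a batch. Second, we prove that in high dimension this condition confines all mass to an exponentially small part of the sphere, with constants that do not depend on the batch size. Third, for the MST we determine which part of the large-sample justification survives optimization: maximizers become uniform in the weak sense, but the uniform distribution stays suboptimal by a constant factor in every dimension $d\geq4$.

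### 1.1 Related work

The closest work is that of Mordacq et al. (2025), who analyze two regimes. For a single batch of at most $d+1$ freely placed points, a regular simplex maximizes the MST length. For a fixed density and $b\to\infty$, the limit of Steele (1988) and Costa & Hero (2006) is maximized by the uniform density. The literature on contrastive losses has a similar shape. Wang & Isola (2020) treat the infinite-batch limit. Koromilas et al. (2024) treat single batches and pairwise kernel losses, and list the optimizers of the expected InfoNCE-type losses as unknown. *We address this finite-batch problem for the MST and KoLeo regularizers, for all batch sizes at once.*

On the technical side, Hofer et al. (2020) use trinomial occupancy probabilities to turn connectivity of i.i.d. batches into bounds on the masses of sets. We use an occupancy computation of this kind in Lemma S3. For *pairwise* energies, it is known that the kernel must be conditionally definite on the support of an optimizer and that this restricts the support (Björck, 1956; Bilyk et al., 2021). Likos et al. (2001) use a related criterion to predict clustering in soft matter. That positive definiteness in high dimension forces analyticity goes back to Schoenberg (1942). *Our objectives couple all $b$ points, so the kernel and its length scale depend on the unknown optimizer. The main difficulty is to control both uniformly in $b$.*

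### 1.2 Notation & Problem setup

Let $d\ge3$ and $D=d-1$. Let $S$ be the unit sphere of $\mathbb R^d$, with area $|S|$ and uniform probability measure $\sigma$. Distances are Euclidean and $B(x,r)$ is the closed ball. The $\beta$-extension of $M\subseteq S$ is $M_\beta=\{x\in S:\operatorname{dist}(x,M)\le\beta\}$.

For a finite tuple $\mathbf z$ of points, let $G_r(\mathbf z)$ be the graph joining entries at distance at most $r$, and let $\kappa_r(\mathbf z)$ be its number of components. By Kruskal's algorithm, the MST length is

$$L(\mathbf z)=\int_0^\infty(\kappa_r(\mathbf z)-1)_+\,dr.\tag{1}$$

We take the encoder to be unrestricted, so the law $\mu$ of the representations can be any Borel probability measure on $S$. With $Z_1,\dots,Z_b$ i.i.d. from $\mu$, the two objectives are

$$T_b(\mu)=\mathbb E\,L(Z_1,\dots,Z_b),\qquad K_b(\mu)=\mathbb E\log\min_{2\le i\le b}|Z_1-Z_i|.$$

Both are weakly upper semicontinuous and finite at $\sigma$, so both have maximizers. We write $f_\mu$ for the density, with respect to $\sigma$, of the absolutely continuous part of $\mu$.

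The supplementary material contains all proofs.

## 2 Spanning-tree dispersed distributions

For $b=2$, the objectives are the mean distance and the mean log-distance. Both are uniquely maximized by $\sigma$ (Björck, 1956; Borodachov et al., 2019). For larger batches, two questions arise: *(I) How much of the sphere does an optimal distribution use, and (II) what happens to the optimum as the batch grows?*

We work with a weak notion of optimality, which only tests small reweightings of $\mu$.

**Definition 1.** Let $J\in\{T_b,K_b\}$. A measure $\mu$ with $J(\mu)>-\infty$ is a *local maximizer* of $J$ if, for every bounded Borel $h$ with $\int h\,d\mu=0$, the function $\varepsilon\mapsto J((1+\varepsilon h)\mu)$ has a local maximum at $0$.

This includes global maximizers, as well as local maximizers in total variation or in the weak topology.

The second derivative in $\varepsilon$ singles out two points $x,y$ of the batch. Let $\mathbf Z$ consist of the other $b-2$ i.i.d. points, and let $R(x)=\operatorname{dist}(x,\mathbf Z)$ for $x\in\mathbb R^d$.

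**Definition 2.** The *connection scale* $U(x,y)$ and the function $\phi$ are defined as follows.

- For $T_b$, $U(x,y)$ is the least $r$ such that $x$ and $y$ lie in one component of $G_r(\mathbf Z,x,y)$, and $\phi(u)=u$.
- For $K_b$, $U(x,y)=\min\{|x-y|,R(x)\}$ and $\phi(u)=\log u$.

In both cases, for every entry $z$ of $\mathbf Z$,

$$\min\{|x-y|,R(x)\}\le U(x,y)\le |x-y|,\qquad U(x,y)\le\max\{|x-z|,|y-z|\}.\tag{2}$$

**Lemma 1.** *Let $b\ge3$ and let $\mu$ be a local maximizer of $T_b$ or $K_b$. Then, for every bounded Borel $h$ with $\int h\,d\mu=0$,*

$$\iint\mathbb E\big[\phi(U(x,y))\big]\,h(x)h(y)\,d\mu(x)\,d\mu(y)\le0.\tag{3}$$

### 2.1 Concentration at every batch size

**Dispersion forces concentration.** We first explain informally why Eq. (3) cannot hold on a large set. Suppose that $\mu$ occupies a large part of the sphere. We zoom in to a region of radius $\rho$ in which $R$ is typically $\rho/2$, and parametrize the region by a Gaussian vector. Two Gaussian vectors with correlation $\theta$ then give points at distance about $\rho\sqrt{2-2\theta}$. Let $F(\theta)$ be the mean of $\phi(U/\rho)$ over such pairs.

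*Observation 1.* For $\theta$ near $1$, the two points are closer to each other than to the rest of the batch. They connect directly, so $F(\theta)\approx\phi(\sqrt{2-2\theta})$.

*Observation 2.* For $\theta=-1/2$, the points are at distance $\sqrt3\rho$. A third batch point already connects them at scale $3\rho/2$, so $F(-1/2)$ is at most about $\phi(3/2)$.

Eq. (3) makes $F$ a power series whose non-constant coefficients all have one sign. The approximation in Observation 1 therefore extends to all of $(-1,1)$, which contradicts Observation 2. Making this precise answers Question (I).

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and all $b\ge3$.*

*(a) Every local maximizer $\mu$ of $T_b$ satisfies*

$$\sigma\big((\operatorname{supp}\mu)_\beta\big)\le e^{-cd},\qquad\text{where }\beta=c\,b^{-1/(d-1)}.$$

*(b) Every local maximizer $\mu$ of $K_b$ satisfies $\sigma(\{f_\mu>0\})\le e^{-cd}$.*

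### 2.2 Ramifications of Theorem 1

**Loss of entropy.** For both objectives, all mass lies in a Borel set of $\sigma$-measure at most $e^{-cd}$. By Jensen's and Hölder's inequalities,

$$\|\mu-\sigma\|_{\mathrm{TV}}\ge1-e^{-cd},\qquad \mathrm{KL}(\mu\,\|\,\sigma)\ge cd,\qquad\int f_\mu^{1-1/D}\,d\sigma\le e^{-c}.$$

The last two quantities are the large-sample functionals that motivate KoLeo and T-REG. Their optimal values are $0$ and $1$. Finite-batch optimizers thus stay bounded away from these optima, however large the batch.

**Required batch size.** Part (a) gives $W_1(\mu,\sigma)\ge(1-e^{-cd})\beta$ for the Wasserstein distance. For large $d$, a local maximizer of $T_b$ can therefore be $\varepsilon$-close to $\sigma$ only if $b\ge(c/2\varepsilon)^{d-1}$.

**Sharpness.** Theorem 1 fails for $b=2$. The order of the exponent in part (a) is also optimal.

**Proposition 1.** *Let $b\ge3$, $0<c\le1/6$ and $\beta=c\,b^{-1/D}$. Every global maximizer $\mu$ of $T_b$ satisfies $\sigma((\operatorname{supp}\mu)_\beta)\ge(18\pi)^{-2}(c/\pi)^D$.*

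### 2.3 Large batches

We turn to Question (II) and fix $d$. Let $\omega_D$ be the volume of the unit ball of $\mathbb R^D$, and let $\Delta_D$ be the optimal sphere packing density of $\mathbb R^D$. Put

$$\Theta_D=2^D\Delta_D,\qquad \ell_b=\Big(\frac{|S|}{\omega_D\,b}\Big)^{1/D}.$$

A cap of radius $\ell_b$ has measure $(1+o(1))/b$.

**Theorem 2.** *Let $d\ge3$.*

*(a) The limit $V_d=\lim_{b\to\infty}\max_\mu T_b(\mu)/(b\ell_b)$ exists, and*

$$\frac{2\Theta_D}{eD}\le V_d^{\,D}\le4\Theta_D.$$

*(b) If $d\ge4$, then $\limsup_{b\to\infty}T_b(\sigma)/(b\ell_b)<V_d$.*

*(c) If $\mu_b$ is a global maximizer of $T_b$, then $\mu_b\to\sigma$ weakly as $b\to\infty$.*

By part (b), maximization and the large-batch limit do not commute. The gap can be substantial: for $d=25$, the Leech lattice shows that the optimum exceeds the value of $\sigma$ by more than 30% for large $b$. By part (a), $V_d/(2\Delta_D^{1/D})\to1$ as $d\to\infty$. Finding the optimal value to first order in high dimension is therefore equivalent to finding the exponential rate of sphere packing.

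Together, the two theorems give the following picture.

> *In high dimension, maximizing the spanning tree of a large batch spreads mass evenly at coarse scales, and concentrates it at the scale of neighboring batch points.*

### 2.4 Limitations

*First*, the constants in Theorem 1 come from a compactness argument and are not explicit. The threshold $d\ge4$ in Theorem 2(b) is explicit, but that statement is asymptotic in $b$, and we do not decide it for $d=3$.

*Second*, we study the regularizers in isolation, with a hard sphere constraint and an unrestricted encoder. Theorem 1 uses optimality only through Eq. (3), so it persists when any bounded linear term $\int q\,d\mu$ is added to the objective. It does not account for restrictions imposed by an architecture or for losses that couple augmented views.

## 3 Discussion

A consistent entropy estimator can be a poor entropy objective. The statistics studied here inspect a distribution at the distance between neighboring batch points, and consistency relies on the density being nearly constant at that distance. An optimizer is free to create structure at exactly this scale. Our results show that in high dimension it always does, and that a larger batch only moves the structure to a finer scale.

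Two questions remain. One is whether maximizers are singular with respect to $\sigma$, or even finitely supported. The other is how much of this structure an encoder of limited capacity can realize.

---

# Supplementary Material

We prove Lemma 1 in §S1, Theorem 1 in §S2–S3, and Proposition 1 and Theorem 2 in §S4–S5.

Let $v(r)=\sigma(B(x,r))$ for $x\in S$. We use the standard cap estimates $(r/\pi)^D\le v(r)\le r^D$ for $0<r\le2$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and use four classical results.

- **(P) Poincaré inequality.** A $1$-Lipschitz function has variance at most $1$ under $\gamma$.
- **(T) Transport inequality** (Talagrand, 1996). If $\gamma(E)>0$, there is a coupling of $g\sim\gamma$ and $g'\sim\gamma(\cdot\mid E)$ with $\mathbb E|g-g'|^2\le2\log(1/\gamma(E))$.
- **(M) Mehler's formula.** Let $|\theta|<1$ and let $(H_\alpha)$ be the orthonormal Hermite basis of $L^2(\gamma)$, with $H_0=1$. A jointly Gaussian pair of standard vectors with cross-covariance $\theta I$ has density $\sum_\alpha\theta^{|\alpha|}H_\alpha\otimes H_\alpha$ with respect to $\gamma\otimes\gamma$. This series converges in $L^2(\gamma\otimes\gamma)$ and has norm $(1-\theta^2)^{-d/2}$. We call such a pair *$\theta$-correlated*.
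- **(V) Vitali's theorem.** A locally bounded sequence of holomorphic functions on the unit disc that converges on a nondegenerate interval converges throughout the disc to a holomorphic function.

## S1 Second variation – Proof of Lemma 1

The function $\varepsilon\mapsto J((1+\varepsilon h)\mu)$ is a polynomial near $0$. Its coefficients are finite because $J(\mu)$ is finite and $h$ is bounded. At a local maximizer, the coefficient of $\varepsilon^2$ is at most $0$. Write

$$Q[k]=\iint k(x,y)h(x)h(y)\,d\mu(x)\,d\mu(y).$$

Since $\int h\,d\mu=0$, $Q$ vanishes on integrable functions of $x$ alone or of $y$ alone.

**Spanning tree.** The coefficient of $\varepsilon^2$ is $\binom b2\,\mathbb E\,Q[L(\mathbf Z,x,y)]$. Fix $\mathbf Z$ and $r$. Let $N_x$ be the set of components of $G_r(\mathbf Z)$ that contain a point within distance $r$ of $x$. Then

$$\kappa_r(\mathbf Z,x,y)=\kappa_r(\mathbf Z)+2-|N_x|-|N_y|+|N_x\cap N_y|-\mathbf 1[U(x,y)\le r].$$

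Indeed, if $x$ and $y$ are connected, one new component replaces those in $N_x\cup N_y$. Otherwise $N_x\cap N_y=\emptyset$, and two new components replace them. Moreover,

$$Q\big[|N_x\cap N_y|\big]=\sum_{C}\Big(\int\mathbf 1[C\in N_x]\,h(x)\,d\mu(x)\Big)^2\ge0,$$

where $C$ ranges over the components of $G_r(\mathbf Z)$. Integrating over $r\in[0,2]$ and using Eq. (1) gives $Q[L(\mathbf Z,x,y)]\ge Q[U]$. Hence $\mathbb E\,Q[U]\le0$.

**KoLeo.** Let $\Lambda=\log\min_{i\ge2}|Z_1-Z_i|$. The coefficient of $\varepsilon^2$ is

$$(b-1)\,\mathbb E\,Q[\log U]+\binom{b-1}2\,\mathbb E\big[h(Z_2)h(Z_3)\Lambda\big].$$

We have $\Lambda=\log2-\int_0^2\big(1-\prod_{i\ge2}\mathbf 1[|Z_1-Z_i|>r]\big)\,dr/r$. As $\Lambda$ is integrable, Fubini's theorem gives

$$\mathbb E\big[h(Z_2)h(Z_3)\Lambda\big]=\int_0^2\!\!\int\Big(\int_{B(z,r)^c}h\,d\mu\Big)^2\mu\big(B(z,r)^c\big)^{b-3}\,d\mu(z)\,\frac{dr}r\ge0.$$

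Hence $\mathbb E\,Q[\log U]\le0$. ∎

## S2 Choosing a scale

For $m,g\in\mathbb R^d$, define

$$\lambda=\sqrt{|m|^2+d},\qquad\rho=\rho(m)=\frac{\sqrt d}{\lambda},\qquad Y_m(g)=\frac{m+g}{|m+g|},\qquad\widehat Y_m(g)=\frac{m+g}{\lambda}.$$

Let $\nu_m$ be the law of $Y_m(g)$ for $g\sim\gamma$. It has a bounded density with respect to $\sigma$, and $\nu_0=\sigma$. The map $\widehat Y_m$ scales all distances by $\rho/\sqrt d$.

**Lemma S1.** *Let $g\sim\gamma$. There is an absolute constant $C$ such that, for all $m$:*

*(i) $\mathbb E|Y_m(g)-\widehat Y_m(g)|^2\le4\rho^2/d$;*

*(ii) $\nu_m(B(x,\delta\rho))\le(C\delta)^{D/2}$ for all $x\in S$ and $0<\delta\le1$.*

*Proof.* (i) We have $|Y_m(g)-\widehat Y_m(g)|=\big||m+g|-\lambda\big|/\lambda$, and

$$\mathbb E(|m+g|-\lambda)^2\le\frac{\mathbb E(|m+g|^2-\lambda^2)^2}{\lambda^2}=\frac{4|m|^2+2d}{\lambda^2}\le4.$$

(ii) Let $P$ be the orthogonal projection onto $x^\perp$. If $|Y_m(g)-x|\le\delta\rho$, then

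$$|P(m+g)|\le\delta\rho\,|m+g|\le\delta(\sqrt d+|g|).$$

So either $|g|>\sqrt{d/\delta}$ or $|P(m+g)|\le2\sqrt{\delta d}$. The first event has probability at most $(2\delta)^{D/2}$, since $\mathbb E|g|^D\le(2d)^{D/2}$. The second has probability at most $(2\pi)^{-D/2}\omega_D(4\delta d)^{D/2}\le(8e\delta)^{D/2}$, since $\omega_D\le(2\pi e/D)^{D/2}$. ∎

Given $\mu$ and $b\geq3$, and with $g\sim\gamma$ independent of $\mathbf Z$, put

$$\psi(m)=\mathbb E\min\{R(Y_m(g))/\rho(m),\,1\}.$$

This function is continuous by bounded convergence. The next lemma zooms in to the scale of $R$ without reducing the relative measure of a given set. Its proof is a form of stochastic localization (Eldan, 2013).

**Lemma S2.** *For every Borel set $A\subseteq S$ there is an $m$ with $\nu_m(A)\ge\sigma(A)$ such that either*

$$\text{(local)}\quad\psi(m)=\tfrac12,\qquad\text{or}\qquad\text{(global)}\quad m=0\ \text{ and }\ \psi(0)\ge\tfrac12.$$

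*Proof.* If $\psi(0)\ge1/2$, take $m=0$. Otherwise let $(\mathsf B_t)$ be a standard Brownian motion in $\mathbb R^d$. Put $m_t=\mathsf B_t/\sqrt{1-t}$ for $t<1$, and $\xi=\mathsf B_1/|\mathsf B_1|\sim\sigma$.

Almost surely, as $t\to1$, we have $\rho(m_t)\to0$ and $Y_{m_t}(g)\to\xi$ for every $g$. Almost surely $\xi$ is not an atom of $\mu$, and then $R(\xi)>0$ for almost every $\mathbf Z$. Hence $\psi(m_t)\to1$ almost surely.

By continuity, the stopping time $\tau=\inf\{t:\psi(m_t)=1/2\}$ is almost surely less than $1$, and $\psi(m_\tau)=1/2$. By the strong Markov property, $\mathsf B_1=\sqrt{1-\tau}\,(m_\tau+g)$, where $g\sim\gamma$ is independent of the path up to time $\tau$. Thus

$$\sigma(A)=\mathbb P(\xi\in A)=\mathbb E\,\nu_{m_\tau}(A),$$

and some realization of $m_\tau$ has the required properties. ∎

Lemma S2 controls $R$ only on average. A zero-one law turns this into control with high probability.

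**Lemma S3.** *Consider a sequence of tuples $(d,b,\mu,m)$ with $d\to\infty$, all in the local case or all in the global case. Along a subsequence,*

$$\mathbb P\big(R(\widehat Y_m(g))\ge\rho/3\big)\to1.$$

*In the local case, moreover, $R(\widehat Y_m(g))/\rho\to1/2$ in probability.*

*Proof.* Let $g_1,g_2\sim\gamma$ and $\mathbf Z$ be independent. Put $y_i=\widehat Y_m(g_i)$ and $\zeta_i=\min\{R(y_i)/\rho,1\}$. Since $R$ is $1$-Lipschitz, (P) applied conditionally on $\mathbf Z$ gives $\mathbb E(\zeta_1-\zeta_2)^2\le2/d$. Along a subsequence, $(\zeta_1,\zeta_2)$ therefore converges in law to $(\zeta,\zeta)$ for some random variable $\zeta\in[0,1]$. By Lemma S1(i), $\mathbb E\zeta=\lim\psi(m)$.

Fix a continuity point $s<1/\sqrt2$ of the distribution function of $\zeta$. Since $|y_1-y_2|/\rho\to\sqrt2$ in probability, the balls $B(y_i,s\rho)$ are disjoint with probability tending to $1$.

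As in Hofer et al. (2020), the numbers of sample points in two disjoint sets and in the remainder are trinomial. If the sets have masses $p$ and $q$, and $n=b-2$, then $\mathbf Z$ meets both with probability

$$1-(1-p)^n-(1-q)^n+(1-p-q)^n\le\big(1-(1-p)^n\big)\big(1-(1-q)^n\big).$$

Averaging over the independent centers $y_1,y_2$ gives

$$\mathbb P(\zeta_1\le s,\ \zeta_2\le s)\le\mathbb P(\zeta_1\le s)^2+o(1).$$

In the limit, $\mathbb P(\zeta\le s)\le\mathbb P(\zeta\le s)^2$, so this probability is $0$ or $1$. Consequently, $\zeta$ is either constant or almost surely at least $1/\sqrt2$.

As $\mathbb E\zeta\ge1/2$, we get $\zeta\ge1/2$ almost surely. In the local case $\mathbb E\zeta=1/2$, so $\zeta=1/2$ almost surely. ∎

## S3 Concentration – Proof of Theorem 1

Each assertion becomes weaker as $c$ decreases and $d_0$ increases, so it suffices to find constants for each separately. Suppose that (a) or (b) fails for all constants. Then, for every $j\in\mathbb N$, there are $d\ge j$, $b\ge3$ and a local maximizer $\mu$ that violate it with $c=1/j$. All objects below depend on $j$. Limits are taken as $j\to\infty$, along subsequences where needed.

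The proof has four parts. We construct a random map from Gaussian space to the sphere, use it to define the function $F$ of §2.1, estimate $F$, and then show that these estimates contradict Lemma 1.

**Part I: a random map.** We first define a set $A$ with $\log(1/\sigma(A))=o(d)$.

- For (a), let $M=\operatorname{supp}\mu$, $r_0=b^{-1/D}/4$ and $\beta=4r_0/j$. Put
$$A=\{x\in M_\beta:\mu(B(x,r_0))\le1/(2b)\}.$$
Since $\int\mu(B(x,r_0))\,d\sigma(x)=v(r_0)\le4^{-D}/b$, Markov's inequality gives $\sigma(A)\ge e^{-d/j}-2\cdot4^{-D}$.
- For (b), put $A=\{f_\mu\ge\delta_0\}$, with $\delta_0>0$ small enough that $\sigma(A)>e^{-d/j}$.

Choose $m$ by Lemma S2. Pass to a subsequence on which the same case holds throughout and the conclusions of Lemma S3 apply. We now drop the subscript $m$ from $Y_m$ and $\widehat Y_m$.

Apply (T) to $E=\{g:Y(g)\in A\}$, which has $\gamma(E)=\nu_m(A)\ge\sigma(A)$. Disintegrating the coupling gives a Markov kernel $g\mapsto g'$ with $\mathbb E|g-g'|^2=o(d)$. The point $Y'=Y(g')$ has law $\nu_m(\cdot\mid A)$. The triangle inequality and the identity in the proof of Lemma S1(i) give

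$$|Y'-\widehat Y(g)|\le|Y(g)-\widehat Y(g)|+2\rho\,|g-g'|/\sqrt d.$$

Hence

$$\mathbb E|Y'-\widehat Y(g)|^2=o(\rho^2).\tag{S1}$$

Next we define a random point $X$ whose law is at most a finite multiple of $\mu$. The multiple may depend on $j$.

- For (b), let $X=Y'$. Its law has a bounded density with respect to $\sigma|_A$, and $\sigma|_A\le\mu/\delta_0$.
- For (a), fix a finite set $\mathcal N\subseteq M$ with $M\subseteq\mathcal N_\beta$. Let $a$ be a point of $\mathcal N$ nearest to $Y'$, with ties broken in a fixed order, and draw $X$ from $\mu(\cdot\mid B(a,\beta))$. Only finitely many balls occur, each of positive mass. Also $|X-Y'|\le3\beta$.

For (a), we claim that $r_0\le\rho$ for large $j$. In the global case this is clear, since $\rho=1$. In the local case, Eq. (S1) and Lemma S3 give $R(Y')/\rho\to1/2$ in probability. On the other hand, $Y'\in A$ is independent of $\mathbf Z$, so a union bound gives $\mathbb P(R(Y')>r_0)\ge1/2$. The claim follows, and with it $\beta=o(\rho)$.

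For both (a) and (b) we have thus constructed a Markov kernel $g\mapsto X$ with

$$\mathbb E|X-\widehat Y(g)|^2=o(\rho^2),\qquad\mathbb P(R(X)\ge\rho/4)\to1.\tag{S2}$$

**Part II: a normalized kernel.** Define

$$w(x,y)=\begin{cases}U(x,y)/\rho&\text{for (a)},\\ \log U(x,y)-\log\min\{\rho,4R(x)\}&\text{for (b)}.\end{cases}$$

If $R(x)\ge\rho/4$, then $w(x,y)=\phi(U(x,y)/\rho)$. Eq. (3) remains true with $w$ in place of $\phi(U)$. For (b), this is because the subtracted term does not depend on $y$ and is integrable, as $K_b(\mu)>-\infty$.

Fix $\theta\in(-1,1)$ and let $(g_1,g_2)$ be $\theta$-correlated. Apply the kernel of Part I independently to $g_1$ and $g_2$ to obtain $X_1$ and $X_2$. Take $\mathbf Z$ independent of all these variables, and put

$$F(\theta)=\mathbb E_\theta\,w(X_1,X_2),\qquad\Xi=|X_1-X_2|/\rho.$$

By Eq. (S2), $\Xi\to\sqrt{2-2\theta}$ in $L^2$. We claim that

$$\limsup_j\ \mathbb E_\theta\,w(X_1,X_2)^2<\infty.\tag{S3}$$

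For (a), this follows from $0\le w(X_1,X_2)\le\Xi$.

For (b), truncation at $\log R(X_1)$ is $1$-Lipschitz, so $|w(X_1,X_2)|\le|\log\Xi|+2\log4$. It remains to bound the lower tail of $\Xi$. For $\theta=0$, the points $X_1,X_2$ are independent with law $\nu_m(\cdot\mid A)$. Lemma S1(ii) then gives, for $0<\delta\leq1$,

$$\mathbb P_0(\Xi\le\delta)\le(C\delta)^{D/2}/\nu_m(A).$$

For large $j$ we have $\nu_m(A)\ge e^{-d}$. By (M) and the Cauchy–Schwarz inequality,

$$\mathbb P_\theta(\Xi\le\delta)\le(1-\theta^2)^{-d/2}\,\mathbb P_0(\Xi\le\delta)^{1/2}\le(C_\theta\delta)^{D/4},$$

where $C_\theta$ depends only on $\theta$. For $D\ge4$, this implies $\mathbb P_\theta(\Xi\le\delta)\le C_\theta\delta$, which proves Eq. (S3). In particular, the variables $w(X_1,X_2)$ are uniformly integrable for large $j$.

**Part III: two estimates for $F$.** Let $31/32<\theta<1$, so that $\sqrt{2-2\theta}<1/4$. By Eq. (S2), with probability tending to $1$,

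$$|X_1-X_2|<\rho/4\le R(X_1).$$

On this event, Eq. (2) gives $U(X_1,X_2)=|X_1-X_2|$, and so $w(X_1,X_2)=\phi(\Xi)$. By uniform integrability,

$$F(\theta)\to\phi\big(\sqrt{2-2\theta}\big)\qquad\text{for }31/32<\theta<1.\tag{S4}$$

Now let $\theta=-1/2$. We find an entry $z$ of $\mathbf Z$ with $|X_i-z|/\rho\le3/2+o_{\mathbb P}(1)$ for $i=1,2$.

- In the local case, $g_3=g_1+g_2$ is a standard Gaussian vector independent of $\mathbf Z$. Let $z$ be an entry of $\mathbf Z$ nearest to $\widehat Y(g_3)$. By Lemma S3, $|z-\widehat Y(g_3)|/\rho\to1/2$ in probability. Also $|\widehat Y(g_3)-\widehat Y(g_1)|/\rho=|g_2|/\sqrt d\to1$ in probability, and likewise with $g_1,g_2$ exchanged.
- In the global case, $\rho=1$ and $\widehat Y(g)=g/\sqrt d$. Let $z$ be the first entry of $\mathbf Z$, which exists since $b\ge3$. Then $|\widehat Y(g_i)-z|\to\sqrt2<3/2$ in probability.

In both cases, Eq. (S2) transfers the bound from $\widehat Y(g_i)$ to $X_i$. By Eq. (2), $U(X_1,X_2)/\rho\le3/2+o_{\mathbb P}(1)$. With Eqs. (S2) and (S3), this gives

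$$\limsup_jF(-1/2)\le\phi(3/2).\tag{S5}$$

**Part IV: analytic continuation.** Let $W(g_1,g_2)$ be the expectation of $w(X_1,X_2)$ given $(g_1,g_2)$. This function does not depend on $\theta$. By Eq. (S3) with $\theta=0$, it lies in $L^2(\gamma\otimes\gamma)$ for large $j$.

Let $u$ be a bounded Borel function with $\int u\,d\gamma=0$. The signed measure $\mathbb E\big[u(g)\mathbf 1[X\in\cdot\,]\big]$ has total mass $0$, and its variation is at most a multiple of $\mu$. It therefore equals $h\mu$ for a bounded $h$ with $\int h\,d\mu=0$. Lemma 1 yields

$$\langle W,u\otimes u\rangle_{L^2(\gamma\otimes\gamma)}=\iint\mathbb E[w(x,y)]\,h(x)h(y)\,d\mu(x)\,d\mu(y)\le0.$$

By density, $\langle W,u\otimes u\rangle\le0$ for every mean-zero $u\in L^2(\gamma)$. In particular, this holds for $u=H_\alpha$ with $\alpha\ne0$. By (M),

$$F(\theta)=a_0-\sum_{k\ge1}a_k\theta^k\qquad\text{for }|\theta|<1,\qquad\text{with }a_k\ge0\text{ for }k\ge1.$$

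So $F$ extends holomorphically to the unit disc. For $31/32<\theta_1<\theta_2<1$,

$$\Big(\frac{\theta_2}{\theta_1}-1\Big)\sum_{k\ge1}a_k\theta_1^k\le F(\theta_1)-F(\theta_2).$$

By Eq. (S4), the right side is bounded in $j$. Hence $\sum_{k\ge1}a_k\theta_1^k$ is bounded, and so is $a_0=F(\theta_1)+\sum_{k\ge1}a_k\theta_1^k$. The functions $F$ are thus uniformly bounded on $\{|\theta|\le\theta_1\}$, and $\theta_1$ can be arbitrarily close to $1$.

By (V), they converge on the whole disc to a holomorphic function. The function $\phi(\sqrt{2-2\theta})$ is holomorphic on the disc for both choices of $\phi$. By Eq. (S4) and the identity theorem, it is the limit. Therefore

$$F(-1/2)\to\phi(\sqrt3)>\phi(3/2),$$

which contradicts Eq. (S5). ∎

## S4 Packing bounds

Let $N(E,r)$ be the largest size of a subset of $E$ whose pairwise distances exceed $r$. Choosing one point from each component shows that $\kappa_r(\mathbf z)\le N(E,r)$ whenever $\mathbf z$ lies in $E$. We also use

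$$N(S,r)\le(2\pi/r)^D\ \ (r\le2),\qquad\int_0^\infty\min\{p,qr^{-D}\}\,dr=\frac D{D-1}\,p^{1-1/D}q^{1/D}.\tag{S6}$$

**Proof of Proposition 1.** The number $\kappa_r-1$ is at least the number of isolated points among $Z_2,\dots,Z_b$. Hence

$$T_b(\mu)\ge T_b(\sigma)\ge(b-1)\int_0^{b^{-1/D}}(1-br^D)\,dr\ge\tfrac23(b-1)b^{-1/D}.$$

Let $r_1=b^{-1/D}/3$ and $p=N(\operatorname{supp}\mu,r_1)$. By Eqs. (1) and (S6),

$$T_b(\mu)\le(b-1)r_1+4\pi p^{1-1/D}.$$

Since $b-1\ge2b/3$, we get $p^{1-1/D}\ge b^{1-1/D}/(18\pi)$, and so $p\ge b/(18\pi)^2$. The caps of radius $\beta\le r_1/2$ around these $p$ points are disjoint, and each has measure at least $(c/\pi)^D/b$. ∎

For Theorem 2 we need two published results.

- $N(S,r)\sim\Theta_D|S|/(\omega_Dr^D)$ as $r\to0$ (Borodachov et al., 2007). Equivalently, $N(S,s\ell_b)/b\to\Theta_Ds^{-D}$ for every $s>0$.
- $\Theta_D\ge2(D-1)$ for every $D\ge2$ (Ball, 1992).

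Write $T_b^*=\max_\mu T_b(\mu)$ and $g_D=\Gamma(1+1/D)^D$.

**Lemma S4.** *As $b\to\infty$,*

$$\Big(\frac{2\Theta_D}{eD}\Big)^{1/D}\le\liminf\frac{T_b^*}{b\ell_b}\le\limsup\frac{T_b^*}{b\ell_b}\le(4\Theta_D)^{1/D},\qquad\limsup\frac{T_b(\sigma)}{b\ell_b}\le(2g_D)^{1/D}.$$

*Proof.* By Eq. (1),

$$\frac{T_b(\mu)}{b\ell_b}=\int_0^\infty\frac{\mathbb E(\kappa_{s\ell_b}-1)}b\,ds.$$

By Eq. (S6), the integrand is at most $\min\{1,C_ds^{-D}\}$, uniformly in $\mu$ and $b$. This bound is integrable, so we may take the upper limit inside the integral.

*Upper bound on $T_b^*$.* The upper limit of the integrand is at most $\min\{1,\Theta_Ds^{-D}\}$. Its integral is $\frac D{D-1}\Theta_D^{1/D}\le(4\Theta_D)^{1/D}$.

*Lower bound on $T_b^*$.* Let $s=(2\Theta_D/D)^{1/D}$. Let $\mu$ be uniform on a set of $n=N(S,s\ell_b)\sim bD/2$ points with pairwise distances above $s\ell_b$. The expected number of distinct points in a batch is

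$$n\big(1-(1-1/n)^b\big)\sim b\,\frac{1-e^{-2/D}}{2/D}\ge b\,e^{-1/D},$$

where we used $1-e^{-x}\ge xe^{-x/2}$. A batch with $k$ distinct points has $L\ge(k-1)s\ell_b$. The lower limit is therefore at least $se^{-1/D}$.

*Upper bound on $T_b(\sigma)$.* We use the half-ball argument of Bertsimas & van Ryzin (1990). Order the points by their first coordinate. The highest point $x$ of a component of $G_r$ has no other batch point in $B(x,r)\cap\{y:y_1>x_1\}$. Unless $x$ is a pole, this set has measure $(1+o(1))v(r)/2$ as $r\to0$. Since $b\,v(s\ell_b)\to s^D$, bounded convergence gives

$$\limsup\ \mathbb E\kappa_{s\ell_b}/b\le e^{-s^D/2}.$$

Finally, $\int_0^\infty e^{-s^D/2}\,ds=2^{1/D}\Gamma(1+1/D)$. ∎

**Lemma S5.** *For every $D\ge3$, we have $\Theta_D/D>e\,g_D$.*

*Proof.* For a standard exponential variable $\mathsf E$, we have $g_D=(\mathbb E\,\mathsf E^{1/D})^D$. By Jensen's inequality, $g_D$ is nonincreasing in $D$. From $\Gamma(4/3)<0.8930$ and $\Gamma(9/8)<0.9418$ we get $e\,g_3<1.94$ and $e\,g_8<1.69$.

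For $D\ge8$, Ball's bound gives $\Theta_D/D\ge1.75$.

For $3\le D\le7$, use the lattice of integer vectors with even coordinate sum. It has minimum distance $\sqrt2$ and covolume $2$, so $\Theta_D\ge2^{D/2-1}\omega_D$. For $D=3,\dots,7$, the resulting lower bounds on $\Theta_D/D$ exceed $1.97$, $2.46$, $2.97$, $3.44$ and $3.81$. ∎

For the example in §2.3, the Leech lattice gives $\Theta_{24}\ge2^{24}\pi^{12}/12!>32000$, while $g_{24}\le g_8<0.62$. Lemma S4 then gives $\liminf T_b^*/T_b(\sigma)\ge(\Theta_{24}/(24e\,g_{24}))^{1/24}>1.3$.

## S5 The large-batch limit – Proof of Theorem 2

Once $V_d$ is known to exist, Lemmas S4 and S5 give parts (a) and (b). We prove its existence and part (c) together. The argument follows the subdivision method used for worst-case spanning trees (Steele & Snyder, 1989) and for Riesz energies (Hardin & Saff, 2005). Put $\chi=1-1/D$. Constants in $O(\cdot)$ depend only on $d$.

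**Part I: Poissonization and gluing.** Let $\Pi(\nu)$ be a Poisson process with intensity $\nu$. By a volume argument, a new point is adjacent to at most $3^d$ components of $G_r$. Adding a point thus changes $\kappa_r$ by at most $3^d$.

Couple $\Pi(b\mu)$ with a batch of size $b$ so that they differ in at most $\sqrt b$ points in expectation. Their component counts then differ by at most $\min\{3^d\sqrt b,(2\pi/r)^D\}$ in expectation. By Eq. (S6), uniformly in $\mu$,

$$\mathbb E\,L(\Pi(b\mu))=T_b(\mu)+o(b^\chi).\tag{S7}$$

Suppose that tuples $\mathbf z_i$ lie in finitely many bounded sets $E_i$ whose mutual distances exceed $\delta$. For $r\le\delta$, the component counts add. Eq. (1) therefore gives

$$L\Big(\bigcup_i\mathbf z_i\Big)\ge\sum_i\big(L(\mathbf z_i)-N(E_i,\delta)\operatorname{diam}E_i\big)-\delta.\tag{S8}$$

**Part II: the cube.** Let $\Phi(n)$ be the supremum of $\mathbb E\,L(\Pi(\nu))$ over measures $\nu$ on $[0,1]^D$ of mass at most $n$. It is nondecreasing. The packing bound for the cube and the integral in Eq. (S6) give $\Phi(n)=O(n^\chi)$. Let $\eta=\limsup_{n\to\infty}\Phi(n)/n^\chi$.

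Fix $\varepsilon>0$. Choose $n_0$ and a measure $\nu$ on the cube, of mass at most $n_0$, such that

$$\mathbb E\,L(\Pi(\nu))-N([0,1]^D,\varepsilon)\sqrt D\ge(\eta-\varepsilon)n_0^\chi.$$

Place $k^D$ translates of $\nu$, with gaps $2\varepsilon$, in a cube of side $k(1+2\varepsilon)$, and rescale to the unit cube. By Eq. (S8),

$$\Phi(k^Dn_0)\ge\frac{k^D(\eta-\varepsilon)n_0^\chi-\varepsilon}{k(1+2\varepsilon)}.$$

Let $k\to\infty$, use the monotonicity of $\Phi$, and then let $\varepsilon\to0$. This shows that $\Phi(n)/n^\chi\to\eta$.

**Part III: the sphere.** Fix $\varepsilon\in(0,1)$. Using small smooth charts, choose disjoint compact sets $E_1,\dots,E_k\subset S$ with the following properties:

- each has diameter at most $\varepsilon$ and is a $(1+\varepsilon)$-bi-Lipschitz image of a closed cube in $\mathbb R^D$;
- the closure of the remainder $E_0=S\setminus\bigcup_{i\ge1}E_i$ has $\sigma$-measure at most $\varepsilon$.

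Write $\sigma_i=\sigma(E_i)$ and $\eta'=\eta|S|^{1/D}$. For $i\ge1$, the cube corresponding to $E_i$ has side $(1+O(\varepsilon))(|S|\sigma_i)^{1/D}$.

For a lower bound, place on each $E_i$ with $i\ge1$ the image of a measure that attains $\Phi(b\sigma_i)$ up to an additive error of $1$. Bring the total mass to $b$ by adding a single atom, which changes $L$ by at most $2\cdot3^d$. The cells are at positive distance from each other, so Eqs. (S7) and (S8) give

$$T_b^*/b^\chi\ge\eta'-O(\varepsilon)-o(1).\tag{S9}$$

For an upper bound, take any $\mu$. Join the spanning trees of the parts of $\Pi(b\mu)$ in the $k+1$ cells, at an extra cost of at most $2k$. On $E_i$ with $i\ge1$, use $\Phi(n)\le(\eta+\varepsilon)n^\chi+C_\varepsilon$. On $E_0$, for all sufficiently small $r$,

$$N(E_0,r)\le\frac{\sigma((E_0)_{r/2})}{v(r/2)}\le2\varepsilon\,(2\pi/r)^D.$$

By Eq. (S6), the cell $E_0$ therefore contributes $O(\varepsilon^{1/D})b^\chi+o(b^\chi)$. Since $\sum_i\sigma_i^{1/D}\mu(E_i)^\chi\le1$ by Hölder's inequality, we obtain, uniformly in $\mu$,

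$$T_b(\mu)/b^\chi\le\eta'\sum_{i=0}^k\sigma_i^{1/D}\mu(E_i)^\chi+O(\varepsilon^{1/D})+o(1).\tag{S10}$$

Eqs. (S9) and (S10) show that $T_b^*/b^\chi\to\eta'$. As $b\ell_b$ is a constant multiple of $b^\chi$, the limit $V_d$ exists. Lemma S4 gives $\eta'>0$.

**Part IV: weak convergence.** Let $\mu_b$ be a global maximizer and put $q_i=\mu_b(E_i)$. Comparing Eqs. (S9) and (S10) gives

$$\sum_i\sigma_i^{1/D}q_i^\chi\ge1-O(\varepsilon^{1/D})-o(1).$$

By the weighted AM–GM inequality,

$$\sigma_i^{1/D}q_i^\chi\le\frac2D\sqrt{\sigma_iq_i}+\Big(1-\frac2D\Big)q_i.$$

Summing over $i$ and comparing the two displays yields $\sum_i(\sqrt{\sigma_i}-\sqrt{q_i})^2\le O(\varepsilon^{1/D})+o(1)$. By the Cauchy–Schwarz inequality,

$$\sum_i|\sigma_i-q_i|\le O(\varepsilon^{1/(2D)})+o(1).$$

Couple mass $\min\{\sigma_i,q_i\}$ within each cell, and couple the rest arbitrarily. This gives $W_1(\mu_b,\sigma)\le3\varepsilon+\sum_i|\sigma_i-q_i|$. Letting $b\to\infty$ and then $\varepsilon\to0$ proves part (c). ∎
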